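# The Exact Logarithm in Minimax Reinforcement Learning with Arbitrary Initial States

Claude

*Autonomous unpublished manuscript*

## Abstract

For time-homogeneous tabular MDPs with bounded optimal values and arbitrary initial states, Lee and Oh (2025) proved a regret bound with leading term $H\sqrt{SAK\log(HSA/\delta)\log(KH)}$. We determine how much of this logarithmic factor is needed. After their count-based bonus is tapered, the leading term becomes $H\sqrt{SAK\log(eH)\log(e/\delta)}$ for every fixed sequence of initial states, and the non-leading term remains $\tilde O(HS^2A)$. We also prove that no algorithm can remove the factor $\sqrt{\log H}$. For $S\ge 2H$ and large $K$, the minimax expected regret in this model is therefore $\Theta(H\sqrt{SAK\log H})$.

## 1 Introduction

The polynomial order $H\sqrt{SAK}$ of the minimax regret in time-homogeneous tabular reinforcement learning (RL) has been known since Azar et al. (2017). The logarithmic factors are less well understood. Under bounded returns, the best upper bounds carry a factor that grows with the number of episodes $K$ (Lee and Oh, 2025; Zhou et al., 2026). The best lower bound exceeds $H\sqrt{SAK}$ only by $\sqrt{\log\log\log S}$ (Chen, 2026). *Which logarithms belong to the problem, and which belong to the algorithms?*

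We answer this question in the model of Lee and Oh (2025), where the environment supplies the initial state of each episode. Their algorithm EQO pays one logarithm for a union bound and another for a harmonic sum of visit counts. We show that the union bound can be avoided, and that exactly $\log H$ of the harmonic sum must be paid.

Our contributions are the following.

- **Upper bound.** A tapered version of EQO has leading term $H\sqrt{SAK\log(eH)\log(e/\delta)}$ (Theorem 1). Like EQO, it uses no empirical variances and needs only bounded values. If the initial states are chosen adaptively, $\log(e/\delta)$ becomes $\log(eS/\delta)$.
- **Matching lower bound.** Every algorithm has expected regret $\Omega(H\sqrt{SAK\log H})$, even if the initial states are announced in advance (Theorem 2).
- **A structural property of time-homogeneous MDPs.** Along near-optimal policies, the variance caused by small jumps of $V^*$ concentrates on few scales at each state-action pair (Lemma 3). This property replaces the union bound over time steps.

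**Table 1.** Bounds for time-homogeneous MDPs, with returns or values scaled to $[0,H]$. Constants are omitted, as are logarithms in the non-leading term.

| Paper | Factor multiplying $H\sqrt{SAK}$ | Non-leading term | Initial states | Boundedness |
|---|---|---|---|---|
| Lee and Oh (2025) | $\sqrt{\log\frac{HSA}{\delta}\log(1+\frac{KH}{SA})}$ | $HS^2A$ | Adaptive | Value |
| Zhou et al. (2026) | $\log\frac{SAK}{\delta}$ | $HS^8A^3$ | I.i.d. | Return |
| **Theorem 1** | $\sqrt{\log\frac{eS}{\delta}\log(eH)}$ | $HS^2A$ | Adaptive | Value |
| **Theorem 1** | $\sqrt{\log\frac{e}{\delta}\log(eH)}$ | $HS^2A$ | Oblivious | Value |
| Lower bound, Chen (2026) | $\sqrt{\log\log\log S}$ | – | Single state | Return |
| **Lower bound, Theorem 2** | $\sqrt{\log H}$ | – | Oblivious | Return |

### 1.1 Related Work

**Time-Homogeneous Setting.** Zhang et al. (2021) obtained regret $\tilde O(H\sqrt{SAK}+HS^2A)$ under bounded returns. Lee and Oh (2025) sharpened the logarithms and weakened the assumption. Zhou et al. (2026) removed every $\log H$, at the price of a factor $\log(SAK/\delta)$ and a larger non-leading term. We borrow their ideas of exploiting the monotonicity of $V_h^*$ in $h$ and of separating small jumps from large ones.

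**Logarithm-Free Bounds.** MOSS (Audibert and Bubeck, 2009) removes the logarithm in bandits. Zamir et al. (2026) do the same for time-inhomogeneous MDPs with rewards in $[0,1]$, obtaining expected regret $O(\sqrt{H^3SAK})$ for large $K$. We follow them in averaging underestimation along the optimal policy. In their setting each transition law is tested against one value function, whereas here it is tested against $H$ of them.

**Lower Bounds.** Chen (2026) first separated time-homogeneous MDPs from contextual bandits, and left the exact order open. We use his device of turning the remaining time into a deadline through a waiting chain. His factor comes from many contexts sharing each observation. Ours comes from learning the same transition law repeatedly, on ever rarer outcomes.

**Count-Based Bonuses.** The $1/N$ bonus, quasi-optimism and the quadratic potentials that we use come from Lee and Oh (2025). Lee and Oh (2026) study the distribution of regret under a minimum of $1/N$ and $1/\sqrt N$ bonuses. Our taper is a variant of that form.

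## 2 Preliminaries

### 2.1 Problem Setting

An MDP has $S$ states, $A$ actions, horizon $H$, a transition kernel $P$ and a mean reward $r$. Neither $P$ nor $r$ depends on the time step, and both are unknown. In episode $k$, the agent receives a state $s_1^k$ and selects, possibly at random, a deterministic Markov policy $\pi^k$. It then observes the rewards $R_h^k$ and states $s_{h+1}^k$ for $h\in[H]$. With the usual value functions $V_h^\pi$ and $V_h^*$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

The initial states are *oblivious* if they form an arbitrary sequence fixed before the interaction. By conditioning, this covers i.i.d. initial states. They are *adaptive* if $s_1^k$ may depend on the history.

### 2.2 Notations

We write $x=(s,a)$ for a state-action pair. For a function $f$ on states, $Pf(x)$ and $\mathrm{Var}(f)(x)$ are its mean and variance under $P(\cdot|x)$, and $\|f\|_x^2=P(f^2)(x)$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

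The number of visits to $x$ before episode $k$ is $N^k(x)$. The empirical estimates from the first $n$ visits are $\hat r_n(x)$ and $\hat P_n(\cdot|x)$. The symbols $C$ and $\lesssim$ involve only universal constants. Finally,
$$\Lambda=\log(eH),\qquad \ell=\log(eSAHK/\delta).$$

## 3 Algorithm: Tapered EQO

Given $\lambda,n_0>0$, define
$$b(n)=\lambda\min\big\{n_0/n,\ (n_0/n)^{3/4}\big\}.$$

> **Algorithm 1 (Tapered EQO).** Input: $\lambda,n_0,c$. For $k=1,\dots,K$:
>
> 1. Set $V_{H+1}^k=0$.
> 2. For $h=H,\dots,1$ and every $x$, let $n=N^k(x)$. Set $Q_h^k(x)=H$ if $n=0$, and otherwise
> $$Q_h^k(x)=\min\big\{H,\ \hat r_n(x)+H\,(b(n)+c/n)+\hat P_nV_{h+1}^k(x)\big\}.$$
> Set $V_h^k(s)=\max_aQ_h^k(s,a)$.
> 3. Execute a greedy policy $\pi^k$.

For $n\ge n_0$ the bonus has the $1/n$ form of EQO. The taper below $n_0$ prevents the early visits from contributing a factor $\log K$. The term $c/n$ affects only the non-leading part of the regret.

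## 4 Theoretical Guarantees

### 4.1 Assumptions

We use the assumptions of Lee and Oh (2025).

**Assumption 1.** All optimal values $V_h^*(s)$, rewards $R_h^k$ and mean rewards $r(x)$ lie in $[0,H]$.

**Assumption 2.** Given the history up to and including $a_h^k$, the reward $R_h^k$ has mean $r(s_h^k,a_h^k)$.

### 4.2 Regret Bound

**Theorem 1.** There are universal constants $c_0,c_1,C>0$ such that the following holds. Fix $K$ and $\delta\in(0,1]$. Let $L=\log(e/\delta)$ for oblivious initial states, and $L=\log(eS/\delta)$ for adaptive ones. Run Algorithm 1 with
$$\lambda=\min\big\{c_0/\Lambda,\ \sqrt{SA\Lambda L/K}\big\},\qquad n_0=L/\lambda^2,\qquad c=c_1S\ell .$$
Then, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le CH\Big(\sqrt{SAK\Lambda L}+S^2A\ell^2+SA\Lambda^2L\Big).$$
The same bound holds for $\mathbb E\,\mathrm{Regret}(K)$. In particular, for oblivious initial states the choice $\delta=1$ gives
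$$\mathbb E\,\mathrm{Regret}(K)\lesssim H\sqrt{SAK\log(eH)}+HS^2A\log^2(eSAHK).$$

### 4.3 Lower Bound

**Theorem 2.** There are universal constants $c_2,H_0>0$ such that the following holds for $H\ge H_0$, $S\ge2H$, $A\ge2$ and $K\ge K_0(S,A,H)$. There is a sequence of initial states, known to the agent, such that every agent has
$$\mathbb E\,\mathrm{Regret}(K)\ge c_2H\sqrt{SAK\log H}$$
on some MDP with known deterministic rewards and all returns in $\{0,H\}$.

**Discussions of Theorems 1 and 2.** In the range of Theorem 2, the two results determine the minimax expected regret for oblivious initial states up to a universal constant, under either bounded values or bounded returns. Contextual bandits with rewards in $[0,H]$ have regret $O(H\sqrt{SAK})$ for every fixed context sequence (see Chen, 2026, Section 1). The separation between the two problems in this protocol is thus of exact order $\sqrt{\log H}$.

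For $K\ge SA$, each of our two logarithms is at most a constant times its counterpart in Lee and Oh (2025, Theorem 1), also for adaptive initial states. Neither depends on $K$ or $A$. Our non-leading term has the same polynomial order as theirs, with slightly larger logarithms. We have not optimized constants.

### 4.4 Sketch of Regret Analysis

**From here on, rewards and values are divided by $H$**, so they lie in $[0,1]$. For a pair $x$ and $h\in[H]$, let
$$m_h(x)=PV_{h+1}^*(x),\qquad f_h=V_{h+1}^*-m_h(x),\qquad \sigma_h(x)=\|f_h\|_x,$$
and let $\mathrm{gap}_h(x)=V_h^*(s)-r(x)-m_h(x)\ge0$. We often suppress $x$.

Given a policy $\pi$ and an initial state, write $\langle y\rangle=\mathbb E_\pi\sum_{h}y_h(x_h)$. The regret of $\pi$ is $\Delta=\langle\mathrm{gap}\rangle\le1$. Statements about $\langle\cdot\rangle$ hold for all policies and initial states unless specified otherwise. The letter $N$ without a superscript ranges over the powers of two in $[1,KH]$.

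Appendix B defines an event $\mathcal E$ of probability at least $1-\delta/(2K)$. Theorem 1 follows from a moment bound on this event.

**Proposition 1.** With the parameters of Theorem 1,
$$\big\|\mathrm{Regret}(K)\,\mathbf 1_{\mathcal E}\big\|_L\lesssim\lambda K+SA\Lambda L/\lambda+S^2A\ell^2 .$$

#### 4.4.1 Quasi-optimism in Moments

We allow the amount of underestimation to be random. It is an average over the occupancy of the optimal policy, so its moments require no union bound.

**Lemma 1.** There are random variables $\Gamma(s)\ge0$ with $\|\Gamma(s)\|_L\lesssim1$ such that, on $\mathcal E$, we have $V_1^*(s)-V_1^k(s)\le\lambda\Gamma(s)$ for all $s$ and $k$.

#### 4.4.2 Bounding the Estimation Error

Overestimation is harder, because the agent may visit $x$ at the time step where its error is largest. The next lemma shows that this choice costs only a constant factor.

**Lemma 2.** There are deterministic $v_h(x)\ge0$ with $\langle v\rangle\lesssim1+\Lambda\Delta$, and a random variable $Y$ with $\|Y\|_L\lesssim SA\Lambda L$, such that
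$$\mathrm{err}_x(n):=\max_h\Big(|\hat r_n-r|(x)+|(\hat P_n-P)V_{h+1}^*|(x)-\lambda v_h(x)\Big)_+$$
satisfies, on $\mathcal E$,
$$\sum_x\sum_NN\max_{N\le n<2N}\mathrm{err}_x(n)\lesssim Y/\lambda+SA\ell^2 .$$

#### 4.4.3 Small Jumps Occupy Few Scales

Let $[y]_\varepsilon$ be $y$ clipped to $[-\varepsilon,\varepsilon]$, and let $\gamma_h^\varepsilon(x)=\|[f_h]_\varepsilon\|_x$. The set of *scales* is
$$\Sigma=\{2^{-i}:-1\le i\le\lceil\log_2H\rceil\},$$
so $|\Sigma|\lesssim\Lambda$. Let $\hat\gamma_h^\varepsilon$ be $\gamma_h^\varepsilon$ rounded up to $\Sigma$.

To prove Lemma 2, we split $f_h$ by jump size. For jumps of size about $\varepsilon$, monotonicity in $h$ reduces the price of uniformity over $h$ to $\log(2/\varepsilon)$ per scale. The next lemma gains a power of $\varepsilon$, which makes these prices summable.

**Lemma 3.** For $\varepsilon\in[\Lambda^{-1/8},1]$, there are weights $\omega_\varepsilon(x,\sigma)>0$ such that, for every $x$,
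$$\sum_{\sigma\in\Sigma}\frac1{\omega_\varepsilon(x,\sigma)}\lesssim\varepsilon^{1/4}\Lambda,
\qquad\text{and}\qquad
\big\langle\omega_\varepsilon(\cdot,\hat\gamma^\varepsilon)\,(\hat\gamma^\varepsilon)^2\big\rangle\lesssim\varepsilon^{1/4}(1+\Lambda\Delta).$$

Its proof uses the fact that $V_{h+\tau}^*(s_h)-V_h^*(s_h)$ is a supermartingale along optimal trajectories, for every shift $\tau$.

## 5 Conclusion

With oblivious initial states, $S\ge2H$ and large $K$, the minimax expected regret is $\Theta(H\sqrt{SAK\log H})$, and a count-based bonus attains it. Our results do not settle the regime $S\ll H$, the optimal joint dependence on $H$ and $\delta$, or whether adaptive initial states require the additional $\log S$.

# Appendix

## A Definitions and Notations

Fix a pair $x$. By Lemma 6, $m_h$ is non-increasing in $h$.

**Bins.** Let $\varepsilon\in(0,1]$. If $m_h\in[i\varepsilon,(i+1)\varepsilon)$ for an integer $i$, the *bin* of $h$ is
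$$I=\{h'\in[H]:m_{h'}\in[i\varepsilon,(i+2)\varepsilon)\}.$$
It is an interval containing $h$, and there are at most $2/\varepsilon$ distinct bins. Define
$$d_{h,h'}^\varepsilon=\big\|[f_h]_\varepsilon-[f_{h'}]_\varepsilon\big\|_x^2\,\mathbf 1\{|m_h-m_{h'}|\le2\varepsilon\},
\qquad
D_h^\varepsilon=\sum_{\tau\ne0}\frac{d_{h,h+\tau}^\varepsilon}{|\tau|},$$
where $d_{h,h'}^\varepsilon=0$ if $h'\notin[H]$. For the bin $I$ of $h$,
$$(\gamma_h^\varepsilon-\gamma_{h'}^\varepsilon)^2\le d_{h,h'}^\varepsilon\quad(h'\in I),
\qquad
\frac1{|I|}\sum_{h'\in I}d_{h,h'}^\varepsilon\le D_h^\varepsilon. \tag{1}$$

**Decomposition by jump size.** Let $\varepsilon_*$ be the largest power of two not exceeding $\Lambda^{-2}$. Put
$$\mathcal D=\{1,\tfrac12,\dots,\varepsilon_*\},\qquad \bar\varepsilon=\max\{\varepsilon,\Lambda^{-1/8}\},\qquad w_\varepsilon(y)=[y]_\varepsilon-[y]_{\varepsilon/2}.$$
Then
$$\sum_{\varepsilon\in\mathcal D}\bar\varepsilon^{1/4}\log(192/\varepsilon)\lesssim1+\Lambda^{-1/32}\log^2(e\Lambda)\lesssim1. \tag{2}$$

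Let $\rho$ be the average of $[f_{h'}]_{\varepsilon_*}$ over the $\varepsilon_*$-bin of $h$. Set $\rho_h=\rho$ if $\|\rho\|_x\le2\gamma_h^{\varepsilon_*}$, and $\rho_h=0$ otherwise. In the second case, $0$ is closer to $[f_h]_{\varepsilon_*}$ than $\rho$ is. With $u_h=[f_h]_{\varepsilon_*}-\rho_h$, convexity and (1) give
$$f_h=\sum_{\varepsilon\in\mathcal D,\ \varepsilon>\varepsilon_*}w_\varepsilon(f_h)+\rho_h+u_h,
\qquad
\|u_h\|_x^2\le D_h^{\varepsilon_*}. \tag{3}$$
As $h$ varies, $\rho_h$ takes at most $3/\varepsilon_*$ values.

## B High-probability Events

The successive next states observed at $x$ extend to an infinite i.i.d. sequence $s_1',s_2',\dots$. For a finite family $G$ of functions, let
$$Z_N=\max_{g\in G}\ \max_{n<2N}\Big|\sum_{i\le n}\big(g(s_i')-Pg(x)\big)\Big|.$$
We also regard the reward noise at $x$ as a family. Its summands are the centered rewards, continued by zeros after the last visit.

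A family has *type* $(\sigma,B,q)$ if, for all $N$,
$$\mathbb Ee^{\theta Z_N}\le q\exp(32\theta^2\sigma^2N)\qquad\text{for }0\le\theta\le1/(2B).$$

**Lemma 4.**

(a) A family of $j$ functions with $\|g\|_x\le2\sigma$ and $|g|\le B$ has type $(\sigma,B,8j)$. The reward noise has type $(\sqrt{r(x)},1,8)$.

(b) The family $\{w_\varepsilon(f_h):\gamma_h^\varepsilon\le\sigma\}$ has type $(\sigma,\varepsilon,192/\varepsilon)$.

The proof is in Appendix F. For each $x$ we use the following deterministic families, where $\sigma\in\Sigma$ and $\varepsilon\in\mathcal D$. Their types follow from Lemma 4 and $\gamma^\varepsilon_h\le\gamma^{\bar\varepsilon}_h$.

| Family | Type |
|---|---|
| reward noise | $(\sqrt r,1,8)$ |
| $\{f_h\}$, for each $h$ | $(\sigma_h,1,8)$ |
| $G_{\varepsilon,\sigma}=\{w_\varepsilon(f_h):\hat\gamma_h^{\bar\varepsilon}=\sigma\}$, for $\varepsilon>\varepsilon_*$ | $(\sigma,\varepsilon,192/\varepsilon)$ |
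| $G_{\varepsilon,\sigma}=\{\rho_h:\hat\gamma_h^{\bar\varepsilon}=\sigma\}$, for $\varepsilon=\varepsilon_*$ | $(\sigma,\varepsilon,192/\varepsilon)$ |
| $G_\sigma'=\{u_h:\lVert u_h\rVert_x\text{ rounds up to }\sigma\}$ | $(\sigma,2,8H)$ |

For a family of type $(\sigma,B,q)$, let $\xi_N$ be the least $y\ge0$ with $Z_N\le12\sigma\sqrt{Ny}+2By$. Chernoff's bound with $\theta=\min\{\sqrt{y/(32\sigma^2N)},\,1/(2B)\}$ gives
$$\mathbb P(\xi_N>y)\le qe^{-y}. \tag{4}$$

Let $\mathcal E$ be the intersection of the following events.

- **(E1)** $\xi_N\le C\ell$ for every $x$, every listed family and every $N$.
- **(E2)** $|(\hat P_n-P)W|(x)\le\frac15\mathrm{Var}(W)(x)+CS\ell/n$ for all $x$, all $n\le KH$ and all $W$ with $|W|\le1$.
- **(E3)** $\sum_k\mathbb E_kU_k\le2\sum_kU_k+C\ell$. Here $U_k\in[0,1]$ is defined in (6), and $\mathbb E_k$ conditions on the history up to $s_1^k$.

For a large enough universal $C$, each event fails with probability at most $\delta/(6K)$.

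For (E1), use (4) and the fact that the values $q$ sum to $SA\cdot\mathrm{poly}(H)$.

For (E2), we argue as in Lee and Oh (2025). Bernstein's inequality and a union bound give $|\hat P_n-P|(s'|x)\lesssim\sqrt{P(s'|x)\ell/n}+\ell/n$. Multiply by $|W(s')-PW(x)|$, apply the AM-GM inequality, and sum over $s'$.

For (E3), the inequality $e^{-y}\le1-y/2$ on $[0,1]$ shows that $\exp\sum_k(\mathbb E_kU_k/2-U_k)$ is a supermartingale.

**Lemma 5.** Consider a listed family of type $(\sigma,B,q)$.

(a) For every $\theta>0$, there is a random variable $Y_G$ with $\|Y_G\|_L\lesssim L+\log q$ such that, on $\mathcal E$,
$$\sum_N\big(Z_N-\theta\sigma^2N-CB\ell\big)_+\le Y_G/\theta .$$

(b) If the type is $(\sigma,1,8)$ with $\sigma\le1$, there is $\zeta\ge0$ with $\|\zeta\|_L\lesssim1$ such that, on $\mathcal E$ and for all $N$,
$$Z_N/N\le\tfrac12b(2N)+\lambda\sigma^2\zeta+C\ell/N .$$

*Proof.* We may assume $\sigma>0$, since otherwise $Z_N=0$. Fix $\nu>0$, write $a=\sqrt{N/\nu}$, and let
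$$\xi=\max\Big\{1,\ \max_N\big(\xi_N-2|\log a|\big)\Big\}.$$
By (4), $\mathbb P(\xi>y)\le4qe^{-y}$, so $\|\xi\|_p\lesssim p+\log q$ for $p\ge1$. By (E1),
$$Z_N\le12\sigma\sqrt{N(\xi+2|\log a|)}+CB\ell. \tag{5}$$

(a) Take $\nu=(\theta\sigma)^{-2}$. Each summand is at most $\theta^{-1}\big(12a\sqrt{\xi+2|\log a|}-a^2\big)_+$, which vanishes unless $a\lesssim\sqrt\xi$. The values of $a$ form a geometric progression, so the sum is $O(\xi/\theta)$.

(b) Take $\nu=n_0/\sigma^2$ and $\chi=1+\xi/L$. After division by $N$, the first term of (5) is at most $\lambda\sigma^2$ times
$$12a^{-1}\sqrt{\chi(1+2|\log a|)}.$$
For $a\ge1$, this factor is $O(\sqrt\chi)$. For $a<1$, Young's inequality bounds it by $C\sqrt\chi\,a^{-5/4}\le\frac14a^{-3/2}+C'\chi^3$. In that case we also have
$$b(2N)\ge\tfrac\lambda2\min\{\sigma^2a^{-2},\ \sigma^{3/2}a^{-3/2}\}\ge\tfrac\lambda2\sigma^2a^{-3/2}.$$
Hence $\zeta=C''\chi^3$ works, and $\|\chi^3\|_L=\|\chi\|_{3L}^3\lesssim1$. ∎

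## C Proof of Theorem 1

*Proof of Theorem 1.* For the chosen $\lambda$, the bound in Proposition 1 is $O(\sqrt{SAK\Lambda L}+SA\Lambda^2L+S^2A\ell^2)$. By Markov's inequality, a random variable exceeds $e$ times its $L$-th moment norm with probability at most $e^{-L}\le\delta/e$. Adding $\mathbb P(\mathcal E^c)\le\delta/(2K)$ proves the high-probability bound. The event $\mathcal E^c$ contributes at most $1/2$ to the expectation. Finally, multiply by $H$. ∎

*Proof of Proposition 1.* Let $\beta_x(0)=\infty$ and
$$\beta_x(n)=\mathrm{err}_x(n)+b(n)+(c_1+C)S\ell/n,$$
with $C$ as in (E2). This quantity depends only on the first $n$ observations at $x$. Define
$$U_k=\min\Big\{1,\ \sum_h\beta_{x_h^k}\big(N^k(x_h^k)\big)\Big\}. \tag{6}$$

Work on $\mathcal E$, and put $W_h=V_h^k-V_h^*$. For $x=(s,\pi_h^k(s))$, the update rule and (E2) give
$$W_h(s)+\mathrm{gap}_h(x)\le\lambda v_h(x)+\beta_x(N^k(x))+PW_{h+1}(x)+\tfrac15\mathrm{Var}(W_{h+1})(x).$$
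By Lemmas 7, 1 and 2, the regret $\Delta_k$ of episode $k$ satisfies
$$\Delta_k\le3\lambda\Gamma(s_1^k)+C\lambda(1+\Lambda\Delta_k)+10\,\mathbb E_kU_k .$$
Choose $c_0$ so that $C\lambda\Lambda\le1/2$. Summing over $k$ and using (E3), we obtain
$$\mathrm{Regret}(K)\lesssim\lambda\sum_k\Gamma(s_1^k)+\lambda K+\sum_kU_k+\ell. \tag{7}$$

There are $O(SA\ell)$ episodes in which some interval $(N^k(x),N^{k+1}(x)]$ contains a power of two. In these episodes we use $U_k\le1$. In every other episode, each visited pair satisfies $N\le N^k(x)<N^{k+1}(x)<2N$ for some $N$. Each $(x,N)$ accounts for at most $N$ such visits. Lemma 2 therefore gives
$$\sum_kU_k\lesssim Y/\lambda+S^2A\ell^2+\sum_x\sum_{N\le N^{K+1}(x)}Nb(N).$$

Since $Nb(N)=(L/\lambda)\min\{1,(N/n_0)^{1/4}\}$, the last sum is at most a constant times
$$\frac L\lambda\sum_x\Big(1+\log\Big(1+\frac{N^{K+1}(x)}{n_0}\Big)\Big)
\le\frac{SAL}\lambda\Big(1+\log\Big(1+\frac{KH}{SAn_0}\Big)\Big)\lesssim\frac{SA\Lambda L}\lambda .$$
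Here we used concavity and $n_0\ge K/(SA\Lambda)$.

For oblivious initial states, Minkowski's inequality gives $\|\sum_k\Gamma(s_1^k)\|_L\lesssim K$. For adaptive ones, the same bound follows from $\|\max_s\Gamma(s)\|_L\le S^{1/L}\max_s\|\Gamma(s)\|_L$ and $L\ge\log S$. Taking norms in (7) completes the proof. ∎

### C.1 Proof of Lemma 1

Apply Lemma 5(b) to the reward noise and to $\{f_h\}$, obtaining $\zeta_x$ and $\zeta_{h,x}$. Put $y_h(x)=r(x)\zeta_x+\sigma_h^2(x)\zeta_{h,x}$. Since $b$ is decreasing, on $\mathcal E$ we have, for $1\le n\le KH$,
$$|\hat r_n-r|(x)+|(\hat P_n-P)V_{h+1}^*|(x)\le b(n)+\lambda y_h(x)+C\ell/n .$$

Let $W_h=(V_h^*-V_h^k)_+$ and $x=(s,\pi_h^*(s))$. If $Q_h^k(x)=1$, then $W_h(s)=0$. Otherwise, with $n=N^k(x)$,
$$V_h^*(s)-V_h^k(s)\le\lambda y_h(x)+(C\ell-c)/n+\hat P_nW_{h+1}(x).$$
Take $c_1$ large enough to absorb $C\ell$ and the last term of (E2). In both cases,
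$$W_h(s)\le\lambda y_h(x)+PW_{h+1}(x)+\tfrac15\mathrm{Var}(W_{h+1})(x).$$

Lemma 7 proves the claim with $\Gamma(s)=4\langle y\rangle$, where the average is under $\pi^*$ started at $s$. The occupancy of $\pi^*$ is deterministic. Minkowski's inequality and Lemma 6 therefore give $\|\Gamma(s)\|_L\lesssim\langle r+\sigma^2\rangle\le2$. ∎

### C.2 Proof of Lemma 2

Assign a weight $\omega_G$ to each of the following families at $x$:

- weight $1$ to the reward noise;
- weight $\omega_{\bar\varepsilon}(x,\sigma)$ to $G_{\varepsilon,\sigma}$;
- weight $\Lambda$ to $G_\sigma'$.

Write $(\sigma_G,B_G,q_G)$ for the type of $G$. By Lemma 3 and (2),
$$\sum_G\frac{\log q_G}{\omega_G}\lesssim1+\Lambda\sum_{\varepsilon\in\mathcal D}\bar\varepsilon^{1/4}\log\frac{192}\varepsilon+\frac{|\Sigma|\log(8H)}\Lambda\lesssim\Lambda. \tag{8}$$

For a given $h$, let $\mathcal A_h$ consist of the reward noise and the families to which the terms of (3) are assigned. Then $\sum_{G\in\mathcal A_h}B_G\le5$. Define
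$$v_h(x)=\sum_{G\in\mathcal A_h}\omega_G\sigma_G^2 .$$
Rounding $y$ up to $\Sigma$ gives at most $\max\{2y,1/H\}$. Thus Lemmas 3 and 8, together with (2) and (3), yield
$$\langle v\rangle\lesssim\langle r\rangle+(1+\Lambda\Delta)\sum_{\varepsilon\in\mathcal D}\bar\varepsilon^{1/4}+\Lambda\big(\varepsilon_*\Lambda+1/H\big)\lesssim1+\Lambda\Delta .$$

For $N\le n<2N$, the triangle inequality gives
$$N\,\mathrm{err}_x(n)\le5C\ell+\sum_G\big(Z_N^G-\lambda\omega_G\sigma_G^2N-CB_G\ell\big)_+ .$$
Sum over $N$ and $x$, applying Lemma 5(a) with $\theta=\lambda\omega_G$. The claim holds with $Y=\sum_x\sum_GY_G/\omega_G$. By (8), $\|Y\|_L\lesssim SA\Lambda L$. ∎

### C.3 Proof of Lemma 3

Drop the superscript $\varepsilon$, and put
$$n=\lceil\varepsilon^{-3/2}\rceil,\qquad\alpha=\varepsilon^3,\qquad R=\lceil4\Lambda H^{1/n}\rceil .$$
Then $R^n>H$. Since $\varepsilon\ge\Lambda^{-1/8}$, we also have $\log R\lesssim\varepsilon^{3/2}\Lambda$.

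**Step 1: typical scales.** Fix $x$. For a bin $I$, let $\bar\gamma_I$ be the root mean square of $\gamma_{h'}$ over $h'\in I$.

Call $z\in[H]$ an *anchor* if $z=1$ or $\lfloor m_z/\alpha\rfloor<\lfloor m_{z-1}/\alpha\rfloor$. There are at most $2/\alpha$ anchors. For an anchor $z$ and $0\le i\le n$ with $z+R^{i+1}\le H$, let $\mu_{z,i}$ be the mean of $\gamma_{z+t}$ over $2R^i<t\le R^{i+1}$, with weights proportional to $1/t$.

Call a scale *typical* if it is $\min\Sigma$, or if it is the rounding of a point in one of the intervals
$$[\bar\gamma_I/R,\ 2R^2\bar\gamma_I]\qquad\text{or}\qquad[\mu_{z,i}/2,\ 2\mu_{z,i}].$$
The number of typical scales is $O(\varepsilon^{-1}\log R+n/\alpha)=O(\sqrt\varepsilon\Lambda)$.

Set $\omega_\varepsilon=\varepsilon^{1/4}$ on typical scales and $\omega_\varepsilon=\varepsilon^{-1/4}$ on the others. The first claim of the lemma follows.

For the second claim, Lemma 6 gives $\langle\hat\gamma^2\rangle\le5$, which handles the typical scales. On atypical scales $\hat\gamma\le2\gamma$. Since $\varepsilon^{-3}\le\Lambda$, it suffices to prove
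$$\big\langle\gamma^2\,\mathbf 1\{\hat\gamma\text{ is atypical}\}\big\rangle\lesssim\sqrt\varepsilon+\varepsilon^{-5/2}\Delta. \tag{9}$$

**Step 2: a non-decreasing time scale.** Along the trajectory, put $X_h^{(i)}=m_{h-R^i}(x_h)-m_h(x_h)$ if $h>R^i$, and $X_h^{(i)}=\infty$ otherwise. Define
$$J_h=\min\big\{i\ge0:\ X_{h'}^{(i)}>\alpha\text{ for all }h'\le h\big\}.$$
This process is adapted, non-decreasing and at most $n$.

**Step 3: proof of (9).** Consider a step $h$ with an atypical scale, and let $I$ be its bin at $x_h$. Then either $\gamma_h<\bar\gamma_I/R$ or $\gamma_h>2R^2\bar\gamma_I$.

*Case 1: $\gamma_h<\bar\gamma_I/R$.* The triangle inequality and (1) give
$$(R-1)^2\gamma_h^2\le(\bar\gamma_I-\gamma_h)^2\le D_h .$$
By Lemma 8, these steps contribute $O(\varepsilon\Lambda/R^2)=O(\varepsilon)$ to (9).

In the remaining cases $\gamma_h>2R^2\bar\gamma_I$. Since $\gamma_h^2\le|I|\bar\gamma_I^2$, we have $|I|>4R^4$. Hence there is $j\in[n]$ with $R^{j+2}\le|I|<R^{j+3}$.

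*Case 2: $h-R^j\in I$.* The root mean square of $\gamma_{h-\tau}$ over $1\le\tau\le R^j$ is at most $R^{3/2}\bar\gamma_I<\gamma_h/2$. Therefore
$$\gamma_h^2\le4R^{-j}\sum_{\tau=1}^{R^j}d_{h,h-\tau}.$$
Apply Lemma 8(a) and sum over the $n$ possible values of $j$. The contribution is $O(n(\varepsilon^2+\varepsilon\Delta))$.

*Case 3: $h-R^j\notin I$ and $J_h>j$.* The definition of the bin gives $X_h^{(j)}>\varepsilon$. The definition of $J_h$ gives $X_{h'}^{(j)}\le\alpha$ for an earlier step $h'$.

Let $\eta$ be the first step at which some $X^{(i)}$, $i\in[n]$, completes such an upcrossing. Every step in this case satisfies $h\ge\eta$. By Lemma 6, these steps contribute at most $\mathbb P(\eta\le H)$. By Lemma 8(c), this probability is at most $n(\alpha+\Delta)/\varepsilon$.

*Case 4: $h-R^j\notin I$ and $J:=J_h\le j$.* We have $\max I\ge h-R^j+R^{j+2}\ge h+R^{J+1}$. Since $X_h^{(J)}>\alpha$, there is an anchor $z\in(h-R^J,h]$.

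Every index $z+t$ in the definition of $\mu_{z,J}$ therefore lies in $I$. It can be written as $h+\tau$ with $R^J<\tau\le t\le R^{J+1}$.

Let $\kappa_i$ be the probability distribution on the integers in $(R^i,R^{i+1}]$ with weights proportional to $1/\tau$. Its normalizing constant is at most $\log R$. The normalizing constant of $\mu_{z,i}$ is at least $\log((R+1)/3)\gtrsim\log R$. Since $\gamma_h\notin[\mu_{z,J}/2,\,2\mu_{z,J}]$, Jensen's inequality and (1) give
$$\gamma_h^2\le4(\gamma_h-\mu_{z,J})^2\lesssim\sum_\tau\kappa_{J_h}(\tau)\,d_{h,h+\tau}.$$

Now draw $\tau^{(i)}\sim\kappa_i$ for $0\le i\le n$, independently of the trajectory. Given these draws, the shift $\tau_h=\tau^{(J_h)}$ is adapted and non-decreasing. Lemma 8(b) shows that these steps contribute $O(\varepsilon)$.

Adding the four contributions proves (9). ∎

## D Proof of Theorem 2

The notation in this section is local.

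In the construction, an action may produce a ticket with a deadline, and later deadlines are rarer. An episode has $M\asymp\log H$ time windows, each of which depends mainly on one kind of ticket. The initial states send the agent to each bank of states in later and later windows. Earlier visits contain too few of the rare tickets that now matter, so the agent must learn the same bank again.

**Parameters.** Let
$$T=\lfloor(H-1)/3\rfloor,\qquad M=\lfloor\log_4T\rfloor,\qquad n=\lfloor S/(8M)\rfloor,\qquad k_0=\lfloor K/M\rfloor.$$
By placing at most two waiting states before each initial state, we may assume that the horizon is $3T+1$. Round $t\in[T]$ consists of steps $3t-2$, $3t-1$ and $3t$.

Set $t_0=0$, $t_j=4^j$ for $1\le j<M$, and $t_M=T$. Window $j$ is the set of rounds $W_j=(t_{j-1},t_j]$. It satisfies $|W_j|\ge\frac344^j$ and $t_j\le4^{j+1}$. Finally, let
$$p_j=\frac{4^{-j}}{50M},\qquad\gamma=\sqrt{\frac{AMn}{2k_0}}.$$
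For large $K$ we have $\gamma\le1$.

**Tickets.** There is a deterministic chain $z_{3T}\to\dots\to z_0\to\text{sink}$. The state $z_0$ pays $1$, and no other state pays anything. *Cashing a ticket with deadline $d\in\{0,\dots,T\}$* means moving to $z_{3(T-d)}$. If this is done during round $t$, the reward arrives in time exactly when $t\le d$. We then call the ticket *valid*.

**Banks.** There are $2M$ banks, indexed modulo $2M$. Each has one gate, $n$ hubs and $M+1$ outcome states. A round passes through a gate, a hub and an outcome state. Where only two actions are described, the other actions duplicate one of them.

1. *Gate of bank $u$.* The actions are *stay* and *shift*. The *scheduled* action is shift in the first round of each of $W_2,\dots,W_M$, and stay in every other round.

   With probability $1/(4T)$, action $a$ cashes a ticket whose random deadline $d$ satisfies
   $$\mathbb P(d\ge t)=\big(T-t+\mathbf 1\{a\text{ is scheduled in round }t\}\big)/T,\qquad t\in[T].$$
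   This is a legitimate tail function, since it is non-increasing and lies in $[0,1]$. With the remaining probability, the agent moves to a uniformly random hub of bank $u$ (stay) or bank $u-1$ (shift).

2. *Hub $y$.* For each $j\in[M]$ there is an unknown label $a(y,j)\in\{0\}\cup[A]$. Action $a\in[A]$ leads to outcome $j$ of the same bank with probability $p_j(1+\gamma\mathbf 1\{a=a(y,j)\})$. The remaining probability, which is at least $1/2$, goes to outcome $0$.

3. *Outcome $j$.* The agent may return to the gate of the current bank. If $j\ge1$, it may instead cash a ticket with deadline $t_j$.

The kernel does not depend on the time step, and every return is $0$ or $1$. The construction uses at most $H+1+2M(n+M+4)\le S$ states when $H\ge H_0$. Any remaining states are absorbing.

Starting from a gate, every policy obtains a valid ticket with probability at most
$$\frac14+\sum_{l=1}^M4^{l+1}\cdot2\cdot\frac43p_l\le\frac12. \tag{10}$$
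In particular, all optimal values at gates are at most $1/2$.

**Initial states.** Phase $i\in[M]$ consists of $k_0$ consecutive episodes that start at the gate of bank $i$. Leftover episodes start in the sink. In phase $i$, the schedule visits bank $i-l+1$ during window $l$. The integers $i-l+1$ lie in $[2-M,M]$, so different values give different banks.

**Step 1: the agent must follow the schedule.** Call a policy *compliant* for its initial state if, almost surely, it takes the scheduled action at each gate it reaches in rounds $1,\dots,T$, and never chooses to cash an expired ticket before round $T$. Compliance depends neither on the labels nor on $\gamma$, because the supports of the transitions do not.

At $\gamma=0$, all banks have the same optimal values. An unscheduled gate action then has gap $1/(4T^2)$. Cashing an expired ticket before round $T$ has at least this gap. Thus every non-compliant policy has positive regret at $\gamma=0$.

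There are finitely many policies and labelings, and regret is continuous in $\gamma$. Hence there is $g=g(S,A,H)>0$ such that, for large $K$, every non-compliant policy has regret at least $g$ in every instance.

We may assume that the expected regret is at most $\sqrt{SAKM}$ in every instance, since otherwise we are done. The number $D$ of non-compliant episodes then satisfies, in every instance,
$$\mathbb ED\le\sqrt{SAKM}/g=o(K). \tag{11}$$

Consider a compliant episode of phase $i$ and a round $t\in W_l$. Only hubs of bank $i-l+1$ can be visited in this round. By (10), each of them is visited with probability between $1/(2n)$ and $1/n$.

**Step 2: the cost of a wrong action.** Suppose all labels are nonzero. At hub $y$ in round $t\in W_l$, the optimal action value of $a$ is
$$v+(1-v)\sum_{j\ge l}p_j\big(1+\gamma\mathbf 1\{a=a(y,j)\}\big),$$
where $v\le1/2$ is the value of the next gate. Since $\sum_{j>l}p_j\le p_l/3$, every action other than $a(y,l)$ has gap at least $\gamma p_l/3$.

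For $i,l\in[M]$ and a hub $y$ of bank $i-l+1$, consider all pairs consisting of an episode $k$ of phase $i$ and a round of $W_l$. Let $F_a^{i,l,y}$ be the fraction of these pairs in which $\pi^k$ prescribes action $a$ at $y$. These fractions sum to one over $a$. Because regret is the expected sum of gaps,
$$\mathbb E\,\mathrm{Regret}(K)\ge\sum_{i,l,y}\frac{\gamma p_l}3\cdot\frac{|W_l|}{2n}\,\mathbb E\Big[k_0\big(1-F_{a(y,l)}^{i,l,y}\big)-D\Big]. \tag{12}$$

**Step 3: the labels are not learned in time.** We use the averaging argument of Auer et al. (2002). Fix $(i,l,y)$ and all labels other than $a(y,l)$. Let $\mathbb P_a$ be the law of the history through phase $i$ when $a(y,l)=a$. Let $N_a$ count the uses of action $a$ at $y$ in this history.

For $a\in[A]$, the instances $0$ and $a$ differ only in the transition from $(y,a)$, where mass $\gamma p_l$ moves from outcome $0$ to outcome $l$. Bounding relative entropy by the $\chi^2$ divergence and using the chain rule gives
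$$\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le2p_l\gamma^2\,\mathbb E_0N_a .$$

Through phase $i$, compliant episodes visit the bank of $y$ only in windows $1,\dots,l$, and each of these windows occurs there in at most one phase. Hence
$$\sum_a\mathbb E_0N_a\le k_0t_l/n+T\,\mathbb E_0D .$$
By (11), for large $K$,
$$\sum_{a\in[A]}\mathrm{KL}(\mathbb P_0,\mathbb P_a)\le\frac{\gamma^2k_0}{5Mn}=\frac A{10}.$$
Pinsker's and Jensen's inequalities now yield
$$\frac1A\sum_{a\in[A]}\mathbb E_aF_a^{i,l,y}\le\frac1A+\sqrt{\frac1{20}}\le\frac34 .$$

Average (12) over independent uniform labels in $[A]$. The sum has $M^2n$ terms, $p_l|W_l|\gtrsim1/M$, and $\mathbb ED\le k_0/8$ for large $K$. Some instance therefore has
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim M\gamma k_0\gtrsim\sqrt{AM^2nK}\gtrsim\sqrt{SAK\log H}.$$
Multiplying the reward by $H$ completes the proof. ∎

## E Technical Lemmas

Fix a policy and an initial state. Let $\mathcal F_h$ be the $\sigma$-algebra generated by $x_1,\dots,x_h$.

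**Lemma 6.** We have $V_h^*\ge V_{h+1}^*$ and $\mathbb E[\sum_{j\ge h}\sigma_j^2(x_j)\mid\mathcal F_h]\le1$.

*Proof.* The first claim follows by backward induction from $r\ge0$ and time-homogeneity. The second is the variance bound of Lee and Oh (2025). Since $0\le m_j(x)\le V_j^*(s)\le1$,
$$\sigma_j^2(x)\le P(V_{j+1}^*)^2(x)-V_j^*(s)^2+2\big(V_j^*(s)-m_j(x)\big).$$
The conditional expectation of the sum telescopes to at most $2V_h^*(s_h)-V_h^*(s_h)^2\le1$. ∎

**Lemma 7.** Let $|W_h|\le1$, $W_{H+1}=0$ and $e_h(x)\in[0,\infty]$. Suppose that, for all $h$ and $x=(s,\pi_h(s))$,
$$W_h(s)+\mathrm{gap}_h(x)\le e_h(x)+PW_{h+1}(x)+\tfrac15\mathrm{Var}(W_{h+1})(x).$$
Then $3W_1(s_1)+\Delta\le10\,\mathbb E_\pi\min\{1,\sum_he_h(x_h)\}$.

*Proof.* Let $\phi(y)=3y+y^2$, so that $\phi'\in[1,5]$ on $[-1,1]$. The mean value theorem and the identity $P\phi(W)=\phi(PW)+\mathrm{Var}(W)$ give
$$\phi(W_h(s))+\mathrm{gap}_h(x)\le5e_h(x)+P\phi(W_{h+1})(x).$$
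Let $\eta$ be the first $h$ with $\sum_{j\le h}e_j(x_j)>1$, or $H+1$ if there is none. Sum the last inequality over $h<\eta$. We have $\phi\le4$, and the conditional expected sum of the gaps from step $\eta$ onward is at most $1$. Hence
$$\phi(W_1(s_1))+\Delta\le5\,\mathbb E\sum_{h<\eta}e_h(x_h)+5\,\mathbb P(\eta\le H).$$
Each term on the right is at most $5\,\mathbb E\min\{1,\sum_he_h(x_h)\}$, and $\phi(y)\ge3y$. ∎

**Lemma 8 (Time shifts).** Let $0<\alpha\le\varepsilon\le1$.

(a) For every integer $\tau\ge1$, $\ \mathbb E\sum_hd_{h,h-\tau}^\varepsilon(x_h)\lesssim\varepsilon^2+\varepsilon\Delta$.

(b) For every adapted non-decreasing sequence of integers $\tau_h\ge1$, $\ \mathbb E\sum_hd_{h,h+\tau_h}^\varepsilon(x_h)\lesssim\varepsilon$.

(c) For every integer $\tau\ge1$, consider the process $m_{h-\tau}(x_h)-m_h(x_h)$, $h>\tau$. The probability that it is at most $\alpha$ at some step and exceeds $\varepsilon$ at a later step is at most $(\alpha+\Delta)/\varepsilon$.

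In particular, (a) and (b) imply $\langle D^\varepsilon\rangle\lesssim\varepsilon\Lambda$.

*Proof.* In (a) and (c), put $\tau_h=-\tau$. Call a step $h$ *active* if $h+\tau_h\in[H]$. This event belongs to $\mathcal F_h$, and the active steps form an interval. For active $h$, define
$$X_h=m_{h+\tau_h}(x_h)-m_h(x_h),\qquad Y_h=(V_{h+\tau_h+1}^*-V_{h+1}^*)(s_{h+1}).$$
Then $\mathbb E[Y_h\mid\mathcal F_h]=X_h$. If $h+1$ is also active, Bellman optimality and Lemma 6 give
$$r(x_{h+1})+m_{h+1+\tau_{h+1}}(x_{h+1})\le V^*_{h+1+\tau_h}(s_{h+1}).$$
It follows that
$$X_{h+1}\le Y_h+\mathrm{gap}_{h+1}(x_{h+1}). \tag{13}$$

In (c), the process $X$ is non-negative. By (13) and optional stopping, started from the first step with $X\le\alpha$, the probability in question multiplied by $\varepsilon$ is at most $\alpha+\Delta$.

For (a) and (b), define $\psi$ by $\psi(0)=0$ and $\psi'(y)=\min\{8\varepsilon,(4\varepsilon-y)_+\}$. This function is concave, non-decreasing and $8\varepsilon$-Lipschitz. If $|X|\le2\varepsilon$, then for all $Y$,
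$$\psi(Y)\le\psi(X)+\psi'(X)(Y-X)-\tfrac12\min\{(Y-X)^2,4\varepsilon^2\}.$$
Since $Y_h-X_h=(f_{h+\tau_h}-f_h)(s_{h+1})$, we obtain
$$\tfrac12d_{h,h+\tau_h}^\varepsilon(x_h)\le\mathbb E[\psi(X_h)-\psi(Y_h)\mid\mathcal F_h].$$
When $|X_h|>2\varepsilon$, the left side is zero and the inequality holds by concavity.

Sum over the active steps and use (13). The expected sum is at most $8\varepsilon\Delta$ plus the oscillation of $\psi$ on the range of $X$ and $Y$. In (a), this range lies in $[0,1]$, where the oscillation is at most $8\varepsilon^2$. In (b), it lies in $[-1,0]$, where the oscillation is at most $8\varepsilon$. ∎

## F Concentration Inequalities

We use two standard facts. First, a centered variable $X$ with $|\theta X|\le1$ satisfies $\mathbb Ee^{\theta X}\le\exp(\theta^2\mathbb EX^2)$, also conditionally. Second, for a bounded non-negative submartingale $(M_t)_{t\le T}$ and $\theta\ge0$, Doob's $L^2$ inequality applied to $e^{\theta M/2}$ gives
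$$\mathbb E\sup_{t\le T}e^{\theta M_t}\le4\,\mathbb Ee^{\theta M_T}. \tag{14}$$

*Proof of Lemma 4.* (a) Apply (14) to the absolute partial sums, use $e^{|y|}\le e^y+e^{-y}$, and sum over the family. The centered rewards at $x$ form a martingale difference sequence bounded by $1$, with conditional variances at most $r(x)$. The same argument therefore applies to them.

(b) Put $p=\min\{1/2,\,4\sigma^2/\varepsilon^2\}$. For a fixed level $z$, the sets $E_{z,h}=\{V_{h+1}^*>z\}$ are nested in $h$. Let $Z^z$ be the quantity $Z_N$ for the indicators of those sets whose probability under $P(\cdot|x)$ is at most $p$ or at least $1-p$. Put $Z^z=0$ if there are no such sets.

By nestedness, we can represent the indicators jointly as $\mathbf 1\{U_i\le P(E_{z,h}|x)\}$, with $U_i$ i.i.d. uniform on $[0,1]$. The process
$$y\mapsto(1-y)^{-1}\sum_{i\le n}\big(\mathbf 1\{U_i\le y\}-y\big)$$
is a martingale on $[0,p]$, and its absolute supremum is a submartingale in $n$. Apply (14) first in $n$ and then in $y$, and treat the complements of the large sets in the same way. This gives
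$$\mathbb Ee^{\theta Z^z}\le64\exp(8\theta^2pN)\qquad\text{for }0\le\theta\le1/2 .$$

Now let $\mathcal I_h=\{z:\varepsilon/2\le|z-m_h|\le\varepsilon\}$. This is a subset of $[-1,2]$ of length $\varepsilon$, and
$$w_\varepsilon(f_h)=\int_{\mathcal I_h}\mathbf 1_{E_{z,h}}\,dz-\varepsilon/2 .$$
For $z\in\mathcal I_h$, either $E_{z,h}$ or its complement lies in $\{|f_h|\ge\varepsilon/2\}$. When $\gamma_h^\varepsilon\le\sigma$, that set has probability at most $4\sigma^2/\varepsilon^2$. Hence $Z_N\le\max_h\int_{\mathcal I_h}Z^z\,dz$. For $0\le\theta\le1/(2\varepsilon)$, Jensen's inequality gives
$$\mathbb Ee^{\theta Z_N}\le\frac1\varepsilon\int_{-1}^2\mathbb Ee^{\theta\varepsilon Z^z}dz\le\frac{192}\varepsilon\exp(32\theta^2\sigma^2N).\qquad∎$$
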